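\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bbm}
\usepackage{hyperref}

\counterwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\DHt}{D_{\mathrm{Ht}}}
\newcommand{\DHm}{D_{\mathrm{Hm}}}
\newcommand{\DPH}{D_{\mathrm{PH}}}

\begin{document}

\title{An Elementary Derivation of the Error Exponents in Classical Optical Correlation Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
N\"otzel and Munar-Vallespir found four error exponents for testing one thermal source, shared by $K\geq2$ detectors, against independent thermal noise with the same mean photon number $E>0$ per detector. They correspond to arbitrary collective measurements and to three ideal receivers: heterodyne, homodyne, and an interferometer with On-Off detectors. We give a short, self-contained proof of all four formulas for every fixed bound $\epsilon\in(0,1)$ on the type one error. We also recover the unbounded advantage over heterodyne and homodyne detection as $E\to0$ with $K$ fixed. One rotation of the modes diagonalizes both hypotheses, and each exponent is then the mean of an explicit log-likelihood ratio. The only limit theorem used is the weak law of large numbers.
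\end{abstract}

\section{Introduction}
An array of $K$ optical detectors that sees the same average brightness on every input may be looking at one source or at $K$ unrelated ones. Only the correlations between the signals tell these situations apart. With applications such as the search for hidden emitters in mind, N\"otzel and Munar-Vallespir \cite{NM} modelled the first situation by the state
\begin{align}
    \rho:=\rho_E^{(K)}=\tfrac{1}{\pi E}\int e^{-|\alpha|^2/E}|\alpha\rangle\langle\alpha|^{\otimes K}d\alpha
\end{align}
and the second by
\begin{align}
    \sigma:=\rho_E^{\otimes K},\qquad \rho_E=\tfrac{1}{\pi E}\int e^{-|\alpha|^2/E}|\alpha\rangle\langle\alpha|d\alpha.
\end{align}
Here $|\alpha\rangle$ is a coherent state and $E$ is the mean photon number per detector. They computed the error exponent of asymmetric hypothesis testing for unrestricted measurements and for three ideal receivers. For fixed $K\geq2$ and $E\to0$, the unrestricted exponent is of order $E$, while the heterodyne and homodyne exponents are of order $E^2$. A Hadamard interferometer with On-Off detectors is optimal to first order.

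Most of the work in \cite{NM} goes into the unrestricted exponent. Achievability rests on a photon number cutoff with tail estimates, the finite-dimensional quantum Stein's lemma, and continuity of the entropy under an energy constraint. The converse uses the quantum data processing inequality, and the value is found from symplectic eigenvalues. The heterodyne exponent takes a separate matrix inversion.

We show that none of these tools is needed. The interferometer, which \cite{NM} uses only for the On-Off receiver, makes \emph{both} states diagonal in the number basis. So $\rho$ and $\sigma$ commute, and the unrestricted problem is classical for every number of copies. Applied to the measured data instead of the light, the same rotation also decouples the heterodyne outcomes. Each exponent then takes a few lines.

The ingredients are old. Detecting thermal light by counting photons in the eigenmodes of its coherence function goes back to Helstrom \cite{Helstrom}. Krovi, Guha and Shapiro \cite{KGS} use mode-resolved counting to distinguish one source from two. From \cite{NM} we take the interferometer, its action on $\rho$, and the reduction of homodyne to heterodyne detection; these steps are rederived below. Our contribution is the observation that this one rotation proves the whole result of \cite{NM}. In related work, the case $K=2$ was studied for symmetric testing in \cite{SPB}, and Tsang \cite{Tsang} found a similar weak-light gap for the Fisher information.

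\section{Problem Statement}
Fix an integer $K\geq2$, an energy $E>0$ and $\epsilon\in(0,1)$. We write $\log$ for the binary logarithm. The smallest type two error on $n$ copies is
\begin{align}\label{eq:beta-q}
    \beta_{n,\epsilon}(\rho,\sigma):=\inf_{0\leq P\leq\mathbbm{1}}\{\tr P\sigma^{\otimes n}:\tr P\rho^{\otimes n}\geq1-\epsilon\}.
\end{align}
If each copy is measured by a fixed receiver, whose outcome has density $p$ under $\rho$ and $q$ under $\sigma$, it is
\begin{align}\label{eq:beta-c}
    \beta_{n,\epsilon}(p,q):=\inf_{0\leq t\leq1}\Big\{\int t\,q^{\otimes n}:\int t\,p^{\otimes n}\geq1-\epsilon\Big\}.
\end{align}
Here $t$ is a measurable function of the $n$ outcomes, and integrals are sums for discrete outcomes. In both cases the \emph{error exponent} is $\lim_{n\to\infty}-\frac1n\log\beta_{n,\epsilon}$. We denote the exponent of \eqref{eq:beta-q} by $D_Q$.

The quantum Stein's lemma identifies such exponents with a relative entropy; see \cite{HP,ON} for finite and \cite{Mosonyi,JOPS} for infinite dimensions. One could obtain $D_Q$ by quoting an infinite-dimensional version together with the formula for the relative entropy of Gaussian states (see \cite{WTLB}). This moves the work into those theorems, and we use neither.

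To define the receivers, let $\G_x$ be the law on $\mathbb C$ with density $e^{-|\alpha|^2/x}/(\pi x)$, and let $\G_0$ be the point mass at $0$. For $v\in\mathbb C^K$ put $|v\rangle:=|v_1\rangle\otimes\cdots\otimes|v_K\rangle$. Both hypotheses have the form $\EE|A\rangle\langle A|$ for a random vector $A\in\mathbb C^K$. Under $\rho$ we have $A=(\alpha,\ldots,\alpha)$ with $\alpha\sim\G_E$. Under $\sigma$ the entries of $A$ are independent with law $\G_E$.

Let $Z\in\mathbb C^K$ be independent of $A$, with independent entries of law $\G_1$. \emph{Heterodyne detection} returns $A+Z$, and \emph{homodyne detection} returns $\re(\sqrt2A+Z)$. Their exponents are $\DHt$ and $\DHm$.\footnote{The homodyne noise has variance $1/2$, as in \cite[Sec.~III]{NM} and as the formula stated there requires; the kernel printed in \cite[Sec.~IV-B]{NM} has variance $1$. Also, the constraint in \eqref{eq:beta-q} is misprinted in \cite[Sec.~II]{NM} with $\mathbbm 1-P$ in place of $P$.}

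Finally, let $H$ be any real orthogonal $K\times K$ matrix with first row $(1,\ldots,1)/\sqrt K$, and set
\begin{align}
    U|v\rangle:=|Hv\rangle.
\end{align}
This map permutes the coherent states, whose span is dense, and preserves their inner products $\langle v|w\rangle=\exp(v^\dagger w-\|v\|^2/2-\|w\|^2/2)$. It therefore extends to a unitary, the \emph{interferometer}. If $K$ is a power of two, the normalized Hadamard matrix gives the interferometer of \cite{Guha} used in \cite{NM}. The \emph{On-Off receiver} applies $U$ and records for each mode whether it contains any photons. Its exponent is $\DPH$.

\section{Results}
All four exponents are built from the function
\begin{align}
    \Delta(E):=\log\frac{(1+E)^K}{1+KE}.
\end{align}

\begin{theorem}[Error exponents \cite{NM}]\label{thm:exponents}
For every integer $K\geq2$, every $E>0$ and every $\epsilon\in(0,1)$, the four exponents exist and are given by
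\begin{align}
    D_Q&=\Delta(E)+KE\log\frac{K(1+E)}{1+KE},\label{eq:Q}\\
    \DHt&=\Delta(E),\label{eq:Ht}\\
    \DHm&=\tfrac12\Delta(2E),\label{eq:Hm}\\
    \DPH&=\Delta(E)+\frac{KE}{1+KE}\log K.\label{eq:PH}
\end{align}
Each equals the relative entropy of the corresponding pair of states or outcome distributions.
\end{theorem}

These are the formulas of \cite{NM}. Indeed, with the Gordon function $g(x)=\log(1+x)+x\log\frac{1+x}{x}$, equation \eqref{eq:Q} reads $D_Q=Kg(E)-g(KE)$, and $g(KE)$ is the quantity written $f(1+2KE)$ there. The relative entropy between Bernoulli laws with parameters $\frac1{1+KE}$ and $\frac1{1+E}$ is
\begin{align*}
    d(E,K)=\log\frac{1+E}{1+KE}+\frac{KE}{1+KE}\log K,
\end{align*}
so \eqref{eq:PH} reads $\DPH=d(E,K)+(K-1)\log(1+E)$.

\begin{theorem}[Quantum advantage \cite{NM}]\label{thm:advantage}
For fixed $K\geq2$ and $E\to0$,
\begin{align}
    D_Q&=K\log(K)\,E+\mathcal O(E^2),\\
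    \DHt&=\tfrac{K(K-1)}{\ln4}E^2+\mathcal O(E^3),\\
    \DHm&=\tfrac{K(K-1)}{\ln2}E^2+\mathcal O(E^3),\\
    \DPH&=K\log(K)\,E+\mathcal O(E^2).
\end{align}
In particular, $D_Q/\DHt$ and $D_Q/\DHm$ grow in proportion to $1/E$, while $\DPH/D_Q\to1$.
\end{theorem}

Two constants differ from those printed in \cite{NM}. The linear coefficient appears there as $K\ln K$, which is its value in nats, and the homodyne coefficient has an extra factor $2$. The values above are the ones implied by the exact formulas of \cite{NM}, and the conclusions are unaffected.

\section{Proofs and calculations}
For outcome densities $p$ and $q>0$, let $\ell:=\log(p/q)$ on the set where $p>0$. If $\ell$ is $p$-integrable, the exponent of \eqref{eq:beta-c} is its mean $\EE_p\ell=D(p\|q)$. This is the classical Stein's lemma, proved as Lemma~\ref{lem:stein} in Subsection~\ref{subsec:lemma}. Below, $q$ is always positive, and $\ell$ is a polynomial in Gaussian, geometric or binary variables, hence integrable.

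All four calculations start from one fact: under either hypothesis the entries of $HA$ are independent, with
\begin{align}\label{eq:rotation}
    (HA)_i\sim\G_{x_i}\ \text{under }\rho,\qquad (HA)_i\sim\G_E\ \text{under }\sigma,
\end{align}
where $(x_1,\ldots,x_K):=(KE,0,\ldots,0)$. Under $\rho$ this holds because $H(\alpha,\ldots,\alpha)=(\sqrt K\alpha,0,\ldots,0)$. Under $\sigma$ the density of $A$ depends only on $\|A\|$, so $HA$ has the same law as $A$.

\subsection{Heterodyne Detection}
Since $H$ is invertible, we may test on the rotated outcome $y=HA+HZ$. The noise $HZ$ has the same law as $Z$. By \eqref{eq:rotation}, the $y_i$ are thus independent, with law $\G_{1+x_i}$ under $\rho$ and $\G_{1+E}$ under $\sigma$. As $\prod_i(1+x_i)=1+KE$,
\begin{align*}
    \ell(y)=\Delta(E)+\frac1{\ln2}\Big(\sum_{i=1}^K\frac{|y_i|^2}{1+E}-\sum_{i=1}^K\frac{|y_i|^2}{1+x_i}\Big).
\end{align*}
Under $\rho$ we have $\EE|y_i|^2=1+x_i$ and $\sum_i(1+x_i)=K(1+E)$, so both sums have mean $K$. This proves \eqref{eq:Ht}.

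\subsection{Homodyne Detection}
The homodyne outcome is the real part of $Y=\sqrt2A+Z$, which is a heterodyne outcome at energy $2E$. Under either hypothesis $\re Y$ and $\im Y$ are independent and identically distributed. Each therefore contributes half of the mean log-likelihood ratio $\Delta(2E)$ of $Y$. This proves \eqref{eq:Hm}.

\subsection{Quantum Approach}
\paragraph{Reduction to a classical test}
For $x\geq0$ let $\rho_x:=\EE|\alpha\rangle\langle\alpha|$ with $\alpha\sim\G_x$, so that $\rho_0$ is the vacuum. The interferometer maps $\EE|A\rangle\langle A|$ to $\EE|HA\rangle\langle HA|$. Hence \eqref{eq:rotation} gives
\begin{align}\label{eq:product}
    U\rho U^\dagger=\rho_{KE}\otimes\rho_0^{\otimes(K-1)},\qquad U\sigma U^\dagger=\rho_E^{\otimes K}.
\end{align}
In the number basis, $\langle m|\alpha\rangle=e^{-|\alpha|^2/2}\alpha^m/\sqrt{m!}$. Averaging over the uniform phase of $\alpha$ shows that $\rho_x$ is diagonal. For $x>0$ the variable $s=|\alpha|^2$ is exponential with mean $x$, so
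\begin{align}\label{eq:geometric}
    \langle m|\rho_x|m\rangle=\int_0^\infty\frac{e^{-s/x}}{x}\,\frac{e^{-s}s^m}{m!}\,ds=\frac{x^m}{(1+x)^{m+1}}.
\end{align}
This is the geometric law with mean $x$.

Thus $\rho$ and $\sigma$ are both diagonal in the basis $U^\dagger|m_1,\ldots,m_K\rangle$. Let $p$ and $q$ be their diagonals, so that $D(\rho\|\sigma)=D(p\|q)$. The two traces in \eqref{eq:beta-q} depend only on the diagonal $t$ of $P$ in the $n$-fold product basis. As $P$ ranges over all tests, $t$ ranges over all functions with values in $[0,1]$. Therefore
\begin{align}\label{eq:exact}
    \beta_{n,\epsilon}(\rho,\sigma)=\beta_{n,\epsilon}(p,q)\qquad\text{for all }n.
\end{align}

\paragraph{Computation of the exponent}
By \eqref{eq:product}, $p$ is supported on the points $(m,0,\ldots,0)$. There \eqref{eq:geometric} gives
\begin{align*}
    \ell&=\log\frac{(KE)^m/(1+KE)^{m+1}}{E^m/(1+E)^{m+K}}\\
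    &=\Delta(E)+m\log\frac{K(1+E)}{1+KE}.
\end{align*}
Under $p$ the mean of $m$ is $KE$. This proves \eqref{eq:Q}.

\subsection{Linear Optics and On-Off Detection}
By \eqref{eq:geometric}, an On-Off detector in the state $\rho_x$ returns $b\in\{0,1\}$ with probability $x^b/(1+x)$, where $b=0$ means no photons. By \eqref{eq:product}, the $K$ outcomes are independent, and under $\rho$ only the patterns $(b,0,\ldots,0)$ occur. For these,
\begin{align*}
    \ell=\log\frac{(KE)^b/(1+KE)}{E^b/(1+E)^K}=\Delta(E)+b\log K.
\end{align*}
Under $\rho$ the mean of $b$ is $KE/(1+KE)$. This proves \eqref{eq:PH}, and with it Theorem~\ref{thm:exponents}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:advantage}]
From $\ln(1+x)=x-x^2/2+\mathcal O(x^3)$ we get
\begin{align*}
    \Delta(E)=\frac{K^2-K}{2\ln2}E^2+\mathcal O(E^3),
\end{align*}
which gives the expansions of $\DHt$ and $\DHm$. The second terms in \eqref{eq:Q} and \eqref{eq:PH} both equal $KE(\log K+\mathcal O(E))$, which gives the other two. For $K\geq2$ all leading coefficients are positive, so the claims about the ratios follow.
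\end{IEEEproof}

\subsection{Proof of the Classical Lemma}\label{subsec:lemma}
The lemma and its proof are standard \cite[Sec.~11.8]{CT}.

\begin{lemma}[Stein]\label{lem:stein}
Let $p$ and $q>0$ be probability densities such that $\ell=\log(p/q)$ is $p$-integrable with mean $D$. Then $-\frac1n\log\beta_{n,\epsilon}(p,q)\to D$ for every $\epsilon\in(0,1)$.
\end{lemma}
\begin{IEEEproof}
Fix $\delta>0$ and let $T_n$ be the set on which
\begin{align*}
    2^{-n(D+\delta)}p^{\otimes n}\leq q^{\otimes n}\leq2^{-n(D-\delta)}p^{\otimes n}.
\end{align*}
The weak law of large numbers for $\ell$ gives $p^{\otimes n}(T_n)\to1$. For large $n$ the indicator of $T_n$ is therefore admissible in \eqref{eq:beta-c}, and $\beta_{n,\epsilon}\leq q^{\otimes n}(T_n)\leq2^{-n(D-\delta)}$. Conversely, every admissible $t$ satisfies
\begin{align*}
    \int t\,q^{\otimes n}&\geq2^{-n(D+\delta)}\int_{T_n}t\,p^{\otimes n}\\
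    &\geq2^{-n(D+\delta)}\big(p^{\otimes n}(T_n)-\epsilon\big),
\end{align*}
and the last factor tends to $1-\epsilon>0$. Let $n\to\infty$ and then $\delta\to0$.
\end{IEEEproof}

\section{Conclusion}
The four exponents of \cite{NM} and the low-energy advantage follow from the rotation invariance of Gaussian noise, one Gamma integral and the law of large numbers. The proof also identifies an optimal receiver. By \eqref{eq:exact}, applying $U$ to each copy, counting photons with ideal detectors and processing the counts classically is as good as any collective measurement, for every $E>0$ and every number of copies. The argument relies on the equal energies of the independent sources, which make $\sigma$ invariant under $U$. It does not cover the unequal intensities proposed in \cite{NM} for further study.

\end{document}
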